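# A Short Proof of the FPTAS for Assortment Optimization under the Generalized Markov Chain Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller choosing among substitutable products can lose sales by offering too many of them. Goutam, Goyal and Soret model this effect by a Markov chain whose stopping probabilities depend on the assortment. Their main result is that revenue maximization, although NP-hard, has a fully polynomial-time approximation scheme (FPTAS) when the transition matrix has constant rank. We give a short proof under weaker assumptions, in which one monotonicity argument replaces all matrix perturbation estimates. Our algorithm is different, because the original one fails on an instance with two products. Its running time has the originally stated power of $n$, but higher powers of $1/\epsilon$ and of the logarithmic factor. For the generalized multinomial logit model we obtain a faster FPTAS, and NP-hardness for every positive rational scale parameter.

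*Key words*: assortment optimization, choice overload, Markov chain, approximation scheme

## 1 Introduction

In assortment optimization, a seller has products $N=\{1,\dots,n\}$ with prices $p_j\ge0$ and must decide which to offer. A choice model gives the probability $\pi(j,S)$ that a customer buys $j$ from the assortment $S$. The seller's problem is
$$\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{j\in S}\pi(j,S)\,p_j .$$

In the Markov chain model of Blanchet, Gallego and Goyal [1], the customer walks among the products until she leaves or meets an offered one, which she buys. The problem is then solvable in polynomial time [1, 4]. Under a capacity constraint, Désir, Goyal, Segev and Ye [2] obtain a constant-factor approximation, and Désir, Goyal and Zhang [3] obtain an FPTAS for constant rank. Both [3] and Mittal and Schulz [9] develop schemes for objectives that depend on a few linear functions of $S$.

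To capture choice overload, Goutam, Goyal and Soret [5] let the customer pass over an offered product with a probability that grows with the assortment. Their argument for a constant-rank FPTAS is the only one we know for this model. It bounds the spectral radius of a matrix $UV(S)$, writes the revenue in terms of $(I-UV(S))^{-1}$, and follows rounding errors through this inverse. However, the matrix that their algorithm substitutes for $UV(S)$ need not be close to it (Section 5.3).

### 1.1 Our Contributions

**FPTAS for Constant Rank.** Theorem 5.3 gives an FPTAS for every fixed rank $K$. We drop the assumption $u_{jk}v_{jk}\le1/n$ of [5], and allow any polynomially bounded scale parameter $\alpha$ in place of $\alpha\le\log n$.

The idea is to guess what a customer who keeps walking is worth under an optimal assortment. This takes $K$ numbers. Once that value is subtracted from the prices and the stopping probabilities are guessed, $2K+1$ linear inequalities certify that an assortment is nearly optimal. No matrix inverse has to be approximated.

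In one respect we prove less than Theorem 6.4 of [5] states. Our running time is $n^{2K+2}\epsilon^{-4K}$ times logarithmic factors when $\alpha\le\log n$. The bound stated there is $n^{2K+2}\epsilon^{-3K}$ times fewer logarithmic factors. That bound counts the operations of the algorithm that fails in Section 5.3, and we do not recover it.

**Generalized Multinomial Logit Model.** We strengthen both optimization results of [5] for this rank-one case. A single reduction proves NP-hardness for every rational $\alpha>0$, including the range $1<\alpha\le2$ left open there. The running time of the FPTAS falls from $O(n^2\epsilon^{-2}\log(n\kappa))$ to $O(n^2\epsilon^{-1}\log n)$, where $\kappa$ is the ratio of the largest to the smallest product weight.

**Sources of the Techniques.** Guessing the stopping probabilities before running a knapsack dynamic program is the plan of [5], following [3, 9]. List trimming is classical [7, 10]. Prices net of continuation values are a form of the adjusted prices of [2], and Lemma 5.1 is a scaled version of the policy improvement argument [6]. Our contribution is to combine them so that perturbation analysis becomes unnecessary. The hardness proof keeps from [5] the use of Partition and of one premium product.

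**Outline.** Section 2 recalls the model and Section 3 computes the revenue. Section 4 treats the Generalized Multinomial Logit model. Section 5 contains the main theorem and is independent of Section 4. Section 6 concludes, and Section 7 contains the proofs.

## 2 Generalized Markov Chain Model

### 2.1 Customer Substitution Behavior

Let $0$ denote the no-purchase state, and write $S_+=S\cup\{0\}$. The customer starts at $j\in N_+$ with probability $\lambda_j$. At state $0$ she leaves. At $i\in N$ she buys product $i$ with probability
$$\mu(i,S)=\exp\Big(-\alpha\sum_{j\in S_+}\rho_{ij}\Big)\mathbf 1_{i\in S},$$
where $\alpha\ge0$. If she does not buy, she moves to $j\in N_+$ with probability $\rho_{ij}$.

### 2.2 Low Rank Transition Matrices

We are given a factorization
$$\rho_{ij}=\sum_{k=1}^Ku_{ik}v_{jk}\qquad(i\in N,\ j\in N_+).$$
As in the analysis of [5], the factors are nonnegative and $v_{jk}>0$ for $j\in N$.

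Rescale each pair of factors so that $\sum_{j\in N_+}v_{jk}=1$. Then $\mathbf u_i=(u_{i1},\dots,u_{iK})$ is a probability vector, and a transition from $i$ has two steps. The customer first goes to *hub* $k$ with probability $u_{ik}$, and then to state $j$ with probability $v_{jk}$. Put
$$V_k(S)=\sum_{j\in S_+}v_{jk},\qquad \underline v_k=\min_{j\in N}v_{jk},\qquad \overline v_k=\max_{j\in N}v_{jk},\qquad \kappa=\max_{k\le K}\frac{\overline v_k}{\underline v_k}.$$
With $V(S)=(V_1(S),\dots,V_K(S))\in[0,1]^K$, we have
$$\mu(j,S)=e^{-\alpha\,\mathbf u_j^TV(S)}\ge e^{-\alpha}\qquad(j\in S).\tag{1}$$

Throughout, $n\ge2$, $0<\epsilon<1/3$, and $K$ is fixed. As in [5], running times count operations on real numbers, including rounding and elementary functions.

## 3 Computation of the Expected Revenue

Let $g_k(S)$ be the expected payment of a customer who starts at hub $k$, and let $g(S)=(g_1(S),\dots,g_K(S))$. To treat arrivals in the same notation, set $v_{j,K+1}=\lambda_j$. For $z\in\mathbb R^K$ and $k\le K+1$, define
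$$F_k(S,z)=\sum_{j\in N}v_{jk}\Big[\mu(j,S)\,p_j+\big(1-\mu(j,S)\big)\,\mathbf u_j^Tz\Big].$$
Each $F_k(S,z)$ is nondecreasing in $z$.

**Lemma 3.1.** *Let $S\ne\emptyset$. The map $z\mapsto(F_k(S,z))_{k\le K}$ is a contraction with fixed point $g(S)$, and $R(S)=F_{K+1}(S,g(S))$.*

The proof is in Section 7.1. In particular, $R(S)$ can be evaluated in $O(n)$ operations by forming and solving a $K\times K$ linear system.

## 4 Assortment Optimization for the Generalized Multinomial Logit Model

This model is the case $K=1$ with $\lambda_j=v_j:=v_{j1}$. Write
$$v(S)=\sum_{j\in S}v_j,\qquad P(S)=\sum_{j\in S}v_jp_j,\qquad D(x)=x+v_0e^{\alpha(v_0+x)}.$$
For nonempty $S$, Lemma 3.1 reads
$$R(S)=(1-v_0)R(S)+e^{-\alpha(v_0+v(S))}\big(P(S)-v(S)R(S)\big).$$
Solving for $R(S)$ gives the formula of [5],
$$R(S)=\frac{P(S)}{D(v(S))}.\tag{2}$$

### 4.1 NP-Hardness

**Theorem 4.1.** *For every fixed rational $\alpha>0$, maximizing (2) is NP-hard.*

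The proof, in Section 7.2, compares the convex function $D$ with one of its tangents.

### 4.2 The FPTAS

We round only the numerator of (2), so the exponential never enters the error analysis. Products with zero price can only lower (2), so discard them. Order the others so that $a_j=v_jp_j$ is nondecreasing.

> **Algorithm 1: FPTAS for the Generalized Multinomial Logit model**
>
> 1. Set $\mathcal L_0=\{\emptyset\}$.
> 2. For $m=1,\dots,n$, form the sets $A$ and $A\cup\{m\}$ for all $A\in\mathcal L_{m-1}$. Group these sets $B$ by the value of $\lfloor\frac n\epsilon\ln(1+P(B)/a_m)\rfloor$. Let $\mathcal L_m$ consist of one set with the smallest $v(B)$ from each group.
> 3. Return the set of largest revenue in $\mathcal L_0\cup\dots\cup\mathcal L_n$.

**Theorem 4.2.** *For every $\alpha\ge0$, Algorithm 1 attains at least $1-2\epsilon$ times the optimal revenue, using $O(n^2\epsilon^{-1}\log n)$ operations.*

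The proof is in Section 7.3.

## 5 Assortment Optimization with a Low Rank Transition Matrix

### 5.1 Comparing Two Assortments

Selling product $j$ earns $p_j$ and forgoes the continuation value $\mathbf u_j^Tg$. The next lemma shows that it suffices to compare these net gains, once for each hub and once for the arrivals.

**Lemma 5.1.** *Let $S$ and $S^*$ be nonempty assortments, let $g=g(S^*)$, and let $\theta\ge0$. Suppose that for every $k\le K+1$,*
$$\sum_{j\in S}v_{jk}\,\mu(j,S)\,(p_j-\theta\,\mathbf u_j^Tg)\ \ge\ \theta\sum_{j\in S^*}v_{jk}\,\mu(j,S^*)\,(p_j-\mathbf u_j^Tg).\tag{3}$$
*Then $R(S)\ge\theta R(S^*)$.*

The proof is in Section 7.4.

### 5.2 The FPTAS

For an optimal assortment $S^*$, we guess its most expensive product $t$, an estimate $h$ of $\alpha V(S^*)$, and an estimate $\gamma$ of $g(S^*)$. Formally, a *guess* is a triple $(t,h,\gamma)\in N\times\mathbb R^K\times\mathbb R^K$ such that:

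- $p_t>0$ and $\mathbf u_t^T\gamma\le e^{-\epsilon}p_t$;
- each $h_k$ is an integer multiple of $\epsilon$ in $[0,\alpha]$;
- each $\gamma_k$ is an integer power of $e^\epsilon$ in $[\,e^{-\alpha-1}\underline v_kp_t,\ n\overline v_kp_t\,]$.

A guess determines a set of eligible products and their weights:
$$E=\{j\in N:\ \mathbf u_j^T\gamma\le p_j\le p_t\},\qquad w_j=e^{-\mathbf u_j^Th}\,(p_j-\mathbf u_j^T\gamma).$$
By construction $t\in E$, and
$$0\le w_j\le p_t\quad(j\in E),\qquad w_t\ge e^{-\alpha}(1-e^{-\epsilon})\,p_t>0.\tag{4}$$
For $t\in A\subseteq E$ and $k\le K+1$, let $W_k(A)=\sum_{j\in A}v_{jk}w_j$. The *signature* of $A$ consists of the $2K$ integers
$$\Big\lfloor\frac n\epsilon\,\alpha V_k(A)\Big\rfloor,\qquad\Big\lfloor\frac n\epsilon\ln W_k(A)\Big\rfloor\qquad(k\le K).$$

> **Algorithm 2: FPTAS for a transition matrix of rank $K$**
>
> 1. For each guess $(t,h,\gamma)$, start with the list $\mathcal L=\{\{t\}\}$. For each $j\in E\setminus\{t\}$ in turn:
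>    - add $A\cup\{j\}$ to $\mathcal L$ for every $A\in\mathcal L$;
>    - for each signature, retain only one set, with the largest $W_{K+1}$.
> 2. Return the set of largest revenue in the final lists, or $\emptyset$ if there is no guess.

**Lemma 5.2.** *Fix a guess and a set $T$ with $t\in T\subseteq E$. The final list contains a set $S$ such that*
$$\alpha V_k(S)\le\alpha V_k(T)+\epsilon\quad(k\le K),\qquad W_k(S)\ge e^{-\epsilon}W_k(T)\quad(k\le K+1).$$

**Theorem 5.3 (Main theorem).** *Algorithm 2 attains at least $1-3\epsilon$ times the optimal revenue. It uses*
$$O\big(n^{2K+2}(L/\epsilon)^{4K}\big)\ \text{ operations},\qquad L=\alpha+\ln(n\kappa/\epsilon).$$
*Thus it is an FPTAS whenever $\alpha$ is polynomially bounded in $n$, and in particular when $\alpha\le\log n$.*

The proofs are in Sections 7.5 and 7.6.

### 5.3 Example

This example explains why we do not analyze Algorithm 3 of [5] itself. For each guess, that algorithm maximizes a surrogate revenue subject to bounds on the rounded sums of the $v_{jk}$. The surrogate applies the guessed stopping probability at every product, whether or not it is offered. For $\alpha=0$, it reduces to $\sum_{j\in S}\lambda_jp_j$.

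**Example (Two Products).** Take $n=2$, $K=1$, $\alpha=0$, and
$$u_1=u_2=1,\qquad v_0=v_1=v_2=\tfrac13,\qquad(\lambda_1,\lambda_2)=(1,0),\qquad(p_1,p_2)=(1,M),$$
with $M$ large. Both assumptions of [5] hold.

The sets $\{1\}$ and $\{2\}$ have the same rounded weight, and their surrogate revenues are $1$ and $0$. So $\{2\}$ is never a candidate, whatever $\epsilon$ is. Every other assortment earns at most $1$, whereas $R(\{2\})=M/2$. For a given $\epsilon$ there are finitely many guesses, so by continuity the failure persists for small $\alpha>0$.

## 6 Conclusion

The constant-rank FPTAS follows from two elementary facts: the revenue equations are monotone, and list trimming approximately preserves a fixed number of nonnegative sums. The approximation error does not depend on how long the customer walks, which is why no bound on a spectral gap is needed. We leave open whether the exponent $4K$ of $1/\epsilon$ can be lowered to $3K$.

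## 7 Proofs of the Lemmas and Theorems

### 7.1 Proof of Lemma 3.1

Conditioning on the first state visited gives $g_k(S)=F_k(S,g(S))$ for $k\le K$, and $R(S)=F_{K+1}(S,g(S))$.

The map is affine with a nonnegative matrix. Row $k$ of this matrix sums to $\sum_{j\in N}v_{jk}(1-\mu(j,S))$. Since $S\neq\emptyset$, this sum is at most $1-e^{-\alpha}\underline v_k<1$ by (1). Hence the map is a contraction in the maximum norm. ∎

### 7.2 Proof of Theorem 4.1

The Partition problem asks whether positive integers $c_1,\dots,c_m$ with sum $C$ have a subcollection with sum $C/2$. It is NP-complete [8].

Put $\tau=1/(2+2\alpha)$ and $v_0=1-3\tau/2>0$, which determines $D$. Let
$$b=\frac{D(\tau)}{D'(\tau)}-\tau=\frac{v_0e^{\alpha(v_0+\tau)}(1-\alpha\tau)}{D'(\tau)}>0.$$
These numbers depend only on $\alpha$. Give product $j\le m$ weight $v_j=\tau c_j/C$ and price $1$. Give product $n=m+1$ weight $\tau/2$ and price $1+2b/\tau$. The weights, including $v_0$, sum to one, and $P(S)=v(S)+b\,\mathbf 1_{n\in S}$.

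Call $S$ *balanced* if $n\in S$ and $v(S)=\tau$. A balanced set exists exactly when the Partition instance has a solution, and its revenue is $1/D'(\tau)$.

The tangent to $D$ at $\tau$ is $x\mapsto D'(\tau)(x+b)$, and $D''\ge\alpha^2v_0$ on $[0,1]$. Therefore, for every $S$,
$$D(v(S))-D'(\tau)P(S)\ \ge\ D'(\tau)\,b\,\mathbf 1_{n\notin S}+\tfrac12\alpha^2v_0\,(v(S)-\tau)^2.$$
The difference $v(S)-\tau$ is an integer multiple of $\tau/(2C)$. Dividing by $D'(\tau)D(v(S))\le D'(\tau)D(1)$, we see that every unbalanced set satisfies
$$R(S)\le\frac1{D'(\tau)}-\frac\eta{C^2}$$
for a rational $\eta>0$ that depends only on $\alpha$.

Finally, replace $p_n$ by a rational number within $\eta/(3C^2)$ of it. Such a number can be computed in polynomial time from the exponential series. Every revenue changes by at most $\eta/(3C^2)$. So if a balanced set exists, every optimal assortment of this rational instance is balanced. Testing an optimal assortment for balance therefore decides Partition. ∎

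### 7.3 Proof of Theorem 4.2

Let $S^*$ be optimal. We may assume it is nonempty. Let $q$ be its largest index, $P^*=P(S^*)$, and $S^*_m=S^*\cap\{1,\dots,m\}$. We claim that for each $m\le q$, some $A\in\mathcal L_m$ satisfies
$$v(A)\le v(S^*_m),\qquad P(A)+P^*\ge e^{-m\epsilon/n}\big(P(S^*_m)+P^*\big).$$

This is clear for $m=0$. Given such a set for $m-1$, add $m$ to it if $m\in S^*$, and call the result $B$. The set $A$ retained from the group of $B$ satisfies
$$v(A)\le v(B),\qquad P(A)+a_m\ge e^{-\epsilon/n}\big(P(B)+a_m\big).$$
Since $P^*\ge a_q\ge a_m$, the second inequality remains true with $P^*$ in place of $a_m$. This proves the claim.

At $m=q$ we obtain $v(A)\le v(S^*)$ and $P(A)\ge(2e^{-\epsilon}-1)P^*\ge(1-2\epsilon)P^*$. As $D$ is increasing, (2) gives $R(A)\ge(1-2\epsilon)R(S^*)$.

**Running time.** In round $m$ every set has $P(B)\le na_m$, so there are at most $1+(n/\epsilon)\ln(n+1)$ groups. We store each set as its two sums and a pointer to its predecessor. Each of the $n$ rounds then takes $O(n\epsilon^{-1}\log n)$ operations. ∎

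### 7.4 Proof of Lemma 5.1

Adding $\theta\sum_{j\in N}v_{jk}\,\mathbf u_j^Tg$ to both sides of (3) gives
$$F_k(S,\theta g)\ge\theta F_k(S^*,g)\qquad(k\le K+1).$$
For $k\le K$, the right side is $\theta g_k$. So the iterates of the monotone contraction of Lemma 3.1 for $S$, started at $\theta g$, are nondecreasing. They converge to $g(S)$, and hence $g(S)\ge\theta g$. Consequently,
$$R(S)=F_{K+1}(S,g(S))\ge F_{K+1}(S,\theta g)\ge\theta F_{K+1}(S^*,g)=\theta R(S^*).\qquad∎$$

### 7.5 Proof of Lemma 5.2

Let $T_m$ consist of $t$ and the products of $T$ processed in the first $m$ rounds. We claim that after $m$ rounds the list contains a set $A$ with
$$\alpha V_k(A)\le\alpha V_k(T_m)+\frac{m\epsilon}n\quad(k\le K),\qquad W_k(A)\ge e^{-m\epsilon/n}W_k(T_m)\quad(k\le K+1).$$

For $m=0$, take $A=\{t\}$. If the next product $j$ belongs to $T$, adding it to both sets preserves the inequalities, because $w_j\ge0$. Now pass to the retained set with the same signature. For $k\le K$, this raises $\alpha V_k$ by at most $\epsilon/n$ and multiplies $W_k$ by at least $e^{-\epsilon/n}$. It does not lower $W_{K+1}$. This proves the claim, and there are fewer than $n$ rounds. ∎

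### 7.6 Proof of Theorem 5.3

Let $S^*$ be optimal. We may assume $R(S^*)>0$. Let $g=g(S^*)$, and let $t$ be a most expensive product of $S^*$, so that $p_t>0$.

**The right guess.** A customer leaving hub $k$ buys $t$ immediately with probability at least $e^{-\alpha}\underline v_k$. She reaches a product at all with probability at most $n\overline v_k$, and she never pays more than $p_t$. Hence
$$e^{-\alpha}\underline v_k\,p_t\le g_k\le\min\{1,n\overline v_k\}\,p_t.$$
Choose integer multiples $h_k$ of $\epsilon$ and integer powers $\gamma_k$ of $e^\epsilon$ with
$$0\le h_k\le\alpha V_k(S^*)\le h_k+\epsilon,\qquad e^{-2\epsilon}g_k\le\gamma_k\le e^{-\epsilon}g_k.\tag{5}$$
These lie in the prescribed ranges, and $\mathbf u_t^T\gamma\le e^{-\epsilon}p_t$. So $(t,h,\gamma)$ is a guess. Let $S$ be the set that Lemma 5.2 provides for this guess and $T=S^*\cap E$. Like every set in the list, it satisfies $t\in S\subseteq E$.

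**The guarantee.** Put $\theta=e^{-3\epsilon}$. By (5) and Lemma 5.2, we have $\theta g\le\gamma\le g$ and $\alpha V_k(S)\le h_k+2\epsilon$. Since $\mathbf u_j$ is a probability vector, (1) and (5) give
$$\mu(j,S)\ge e^{-2\epsilon}e^{-\mathbf u_j^Th}\quad(j\in S),\qquad\mu(j,S^*)\le e^{-\mathbf u_j^Th}\quad(j\in S^*).$$
The difference $p_j-\mathbf u_j^T\gamma$ is nonnegative on $E$ and negative on $S^*\setminus E$. Therefore
$$\begin{aligned}
\mu(j,S)\,(p_j-\theta\,\mathbf u_j^Tg)&\ge e^{-2\epsilon}w_j&&\text{for }j\in S,\\
\mu(j,S^*)\,(p_j-\mathbf u_j^Tg)&\le w_j&&\text{for }j\in T,\\
\mu(j,S^*)\,(p_j-\mathbf u_j^Tg)&\le0&&\text{for }j\in S^*\setminus T.
\end{aligned}$$
Multiplying by $v_{jk}$, summing, and using Lemma 5.2, we get for every $k\le K+1$
$$\sum_{j\in S}v_{jk}\,\mu(j,S)(p_j-\theta\,\mathbf u_j^Tg)\ \ge\ e^{-2\epsilon}W_k(S)\ \ge\ \theta\,W_k(T)\ \ge\ \theta\sum_{j\in S^*}v_{jk}\,\mu(j,S^*)(p_j-\mathbf u_j^Tg).$$
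This is (3). Lemma 5.1 yields $R(S)\ge e^{-3\epsilon}R(S^*)\ge(1-3\epsilon)R(S^*)$.

**Running time.** Given $t$, each $h_k$ and each $\gamma_k$ has $O(L/\epsilon)$ possible values. So there are $O(n(L/\epsilon)^{2K})$ guesses.

Fix a guess. For $k\le K$ and every set $A$ in the list, $\alpha V_k(A)$ lies in $[0,\alpha]$, and (4) gives
$$e^{-\alpha}(1-e^{-\epsilon})\,\underline v_k\,p_t\le W_k(A)\le n\overline v_k\,p_t.$$
Thus $\ln W_k(A)$ ranges over an interval of length $O(L)$, and there are $O((nL/\epsilon)^{2K})$ signatures.

Keep the list in a table indexed by signature, storing each set as its $2K+1$ sums and a pointer to its predecessor. All the rounds, together with the final revenue evaluation, cost $O(n)$ operations per signature. The total is $O(n^{2K+2}(L/\epsilon)^{4K})$. ∎

## 8 Bibliography

[1] J. Blanchet, G. Gallego and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4):886–905, 2016.

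[2] A. Désir, V. Goyal, D. Segev and C. Ye. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2):698–721, 2020.

[3] A. Désir, V. Goyal and J. Zhang. Capacitated assortment optimization: Hardness and approximation. *Operations Research*, 70(2):893–904, 2022.

[4] J. Feldman and H. Topaloglu. Revenue management under the Markov chain choice model. *Operations Research*, 65(5):1322–1342, 2017.

[5] K. Goutam, V. Goyal and A. Soret. A generalized Markov chain model to capture dynamic preferences and choice overload. arXiv:1911.06716, 2019.

[6] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

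[9] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 61(2):386–397, 2013.

[10] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.
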